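\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref,cite}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Diag}{Diag}

\title{Global convergence of alternating minimization for square root principal component pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deng, Li and Zhang solve the square root principal component pursuit (SRPCP) problem by alternating minimization (AltMin), and prove that every cluster point with a nonzero residual is optimal. We prove that the whole sequence of iterates converges, for all data, parameters and initial points. The objective gap obeys a dimension-free bound, sharp up to a constant, in terms of the sum of the residual norms. In particular, the limit is optimal whenever this sum diverges. We determine exactly the parameters for which AltMin solves almost every instance from every initial point, and show that the convergence is then linear. With the standard parameters, however, AltMin started at zero can miss the optimal value by a factor of order $\sqrt n$ on an open set of $n\times n$ data. Finally, we give a variant with the same cost per iteration that always converges to an optimal solution.
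\end{abstract}

\section{Introduction}

Separating a data matrix into a low-rank part and a sparse part is a basic task in image and video analysis. The usual observation model is
\begin{equation}\label{model}
D=L_0+S_0+Z_0\in\R^{n_1\times n_2},\qquad n_1\ge n_2,
\end{equation}
with $L_0$ of low rank, $S_0$ sparse, and $Z_0$ a dense noise term. For $Z_0=0$, convex programming recovers $(L_0,S_0)$ under identifiability conditions \cite{CLMW,CSPW}. The extension to noisy data in \cite{ZLWCM} has a parameter that depends on the noise level. Following the square root lasso \cite{BCW}, Zhang, Yan and Wright \cite{ZYW} removed this dependence through the SRPCP problem
\begin{equation}\label{srpcp}
\min_{L,S}\ f(L,S):=\|L\|_*+\lambda\|S\|_1+\mu\|L+S-D\|_F .
\end{equation}
They proved recovery guarantees for the universal parameters
\begin{equation}\label{universal}
\lambda=1/\sqrt{n_1},\qquad \mu=\sqrt{n_2/2},
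\end{equation}
and computed solutions by the alternating direction method of multipliers.

Deng, Li and Zhang \cite{DLZ} proposed to use the AltMin method
\begin{equation}\label{altmin}
S^{i+1}\in\arg\min_S f(L^i,S),\qquad L^{i+1}\in\arg\min_L f(L,S^{i+1}).
\end{equation}
They solved both subproblems in closed form and reported large savings in time. Their convergence theorem \cite[Theorem~4]{DLZ}, which builds on \cite{Tseng}, states that the iterates are bounded, that every cluster point $(\overline L,\overline S)$ minimizes $f$ in each block separately, and that such a point is optimal if it is \emph{non-overfitting}, that is, if $\overline L+\overline S\ne D$. The theorem gives neither convergence of the sequence nor a rate, and its hypothesis concerns an unknown limit. Remark~2 of \cite{DLZ} argues informally that the noise makes this hypothesis safe. The authors also observe that $\rank(L^i)$ stabilizes, and leave the explanation for future work.

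The general theory of alternating minimization does not settle these questions. The rates in \cite{Beck,Both} require a smooth coupling term. Convergence of the iterates is known for a quadratic coupling \cite{BCR}, and for a smooth coupling when proximal terms are added \cite{ABRS}. For the square root lasso, one either works where the residual stays away from zero \cite{LJH} or changes the loss \cite{NFGLS}. In \eqref{altmin} there is no proximal term, and the residual can tend to the point where the loss is not differentiable.

In this paper we strengthen the theorem of \cite{DLZ} in four ways. First, we prove that \emph{the whole sequence $\{(L^i,S^i)\}$ always converges} (Theorem~\ref{thm:main}). If $(L_*,S_*)$ is optimal, $d=\|L^0-L_*\|_F$, and $T_k$ is the sum of the residual norms after the first $k$ block updates, then
\[
f(L^i,S^i)-f(L_*,S_*)\le \frac{4\mu d^2}{d+T_{2i-1}} .
\]
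Thus the non-overfitting hypothesis can be weakened to $T_k\to\infty$. The bound resembles G\"uler's estimate for the proximal point method \cite{Guler}, with residual norms in the role of step sizes. These step sizes change between the two blocks, which breaks the usual Fej\'er argument. We replace the squared distance to a solution by an indefinite quadratic form.

Second, when the limit is non-overfitting, we prove linear convergence under a strict complementarity condition that holds for almost every $D$. The rank is identified in finitely many steps if the limit itself is strictly complementary (Theorem~\ref{thm:linear}).

Third, we decide when the non-overfitting hypothesis is justified. Let $\bar r\approx\mu^2$ and $\bar s\approx\mu^2/\lambda^2$ be the largest rank and number of nonzero entries that the updates can return. AltMin solves almost every instance from every initial point if and only if $\bar s<(n_1-\bar r)(n_2-\bar r)$ (Theorem~\ref{thm:threshold}). The parameters \eqref{universal} violate this inequality for large square matrices. For them we give a rank-two plus sparse matrix on which AltMin, started at zero, fails for \emph{every} sufficiently small noise (Theorem~\ref{thm:fail}).

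Fourth, we remove the hypothesis altogether by a safeguard that changes only the scalar equation for the threshold level (Theorem~\ref{thm:safe}).

Section~\ref{sec:sub} describes the subproblems and the solution set. Section~\ref{sec:conv} contains the convergence analysis, Section~\ref{sec:overfit} studies overfitting, and Section~\ref{sec:safe} presents the safeguard. Section~\ref{sec:concl} concludes, and three longer proofs are given in the appendices.

\medskip
\noindent{\bf Notation}: We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$ for the spectral, Frobenius, nuclear and entrywise $\ell_1$ norms, and $\|\cdot\|_0$ for the number of nonzero entries. Distances are taken in $\|\cdot\|_F$, whose closed unit ball is $\mathcal B$. The relative interior is denoted by $\ri$, and $\Diag$ forms a (block) diagonal matrix. The optimal value of \eqref{srpcp} is $f_*$. The letter $C$ denotes a constant that does not depend on the iteration counter and may change from line to line.

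\section{The subproblems and the solution set of \eqref{srpcp}}\label{sec:sub}

We treat the two blocks together. Put $X_{2i}:=L^i$ and $X_{2i-1}:=S^i$, and call the computation of $X_k$ the $k$-th \emph{half-step}. For even $k$, the \emph{$k$-values} of a matrix are its singular values, and $\tau_k:=1/\mu$. For odd $k$, they are the absolute values of its entries, and $\tau_k:=\lambda/\mu$. Let $m_k:=\tau_k^{-2}$, let $\nu_k(X)$ be the number of nonzero $k$-values of $X$, and let $g_k(X)$ be $\tau_k$ times their sum. Then $g_k$ is the support function of
\[
\mathcal C_k:=\{Y\mid \text{all $k$-values of $Y$ are at most }\tau_k\},
\]
and $f(L,S)/\mu=g_0(L)+g_1(S)+\|D-L-S\|_F$.

To cover the safeguarded method as well, we study the scheme
\begin{equation}\label{scheme}
X_k\in\arg\min_X\Big\{g_k(X)+\sqrt{\|D-X_{k-1}-X\|_F^2+\varepsilon_k^2}\Big\},\qquad k\ge1,
\end{equation}
where $\varepsilon_1\ge\varepsilon_2\ge\dots\ge0$. AltMin is the case $\varepsilon_k\equiv0$. Define
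\[
R_k:=D-X_{k-1}-X_k,\qquad \rho_k:=\sqrt{\|R_k\|_F^2+\varepsilon_k^2},\qquad T_k:=\sum_{j=1}^k\rho_j .
\]
Whether or not $\rho_k$ vanishes, the optimality condition of \eqref{scheme} gives a matrix $Y_k\in\partial g_k(X_k)$ with
\begin{equation}\label{kkt}
Y_k\in\mathcal C_k\cap\mathcal B,\qquad \ip{Y_k}{X_k}=g_k(X_k),\qquad R_k=\rho_kY_k .
\end{equation}

\subsection{Explicit formula for both updates}

\emph{Thresholding at level $t$} replaces each $k$-value $v$ by $\max\{v-t,0\}$ and keeps the singular vectors or signs. It is the proximal map of $(t/\tau_k)g_k$. The next proposition restates the formulas of \cite[Theorems~2, 3 and 6]{DLZ} in the form we need.

\begin{proposition}\label{prop:formula}
Let $A:=D-X_{k-1}$ have $k$-values $v_j$. The solutions of \eqref{scheme} with $\rho_k>0$ are the thresholdings of $A$ at the levels $t>0$ that satisfy
\begin{equation}\label{level}
\sum_j\min\{v_j/t,1\}^2+\varepsilon_k^2/t^2=m_k,
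\end{equation}
and then $t=\tau_k\rho_k$. If $\varepsilon_k=0$, then $A$ is a solution if and only if $\nu_k(A)\le m_k$. The solution is unique unless $\varepsilon_k=0$ and $\nu_k(A)=m_k$. In that case the solutions are the thresholdings at the levels $t\in[0,v_{\min}]$, where $v_{\min}$ is the least nonzero $v_j$.
\end{proposition}
\begin{proof}
For $\rho_k>0$, optimality means $(A-X_k)/\rho_k\in\partial g_k(X_k)$, which is thresholding at level $t=\tau_k\rho_k$. The definition of $\rho_k$ then becomes \eqref{level}. For $\varepsilon_k=0$, the matrix $A$ is optimal if and only if $\partial g_k(A)$ meets $\mathcal B$, and the least squared norm in $\partial g_k(A)$ is $\nu_k(A)/m_k$. If $\varepsilon_k>0$, the left side of \eqref{level} decreases strictly from $\infty$ to $0$. If $\varepsilon_k=0$ and $A\neq0$, it equals $\nu_k(A)$ on $(0,v_{\min}]$ and then decreases strictly to $0$.
\end{proof}

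We call the nonunique case a \emph{tie}. Ties can occur only if $\mu^2$ or $\mu^2/\lambda^2$ is an integer. Throughout the paper, one of the following rules is used for the whole run:
\[
\text{(T1) take }t=0;\qquad\qquad \text{(T2) take }t=v_{\min}.
\]
Rule (T1) is the choice in the last case of formula (3.11) of \cite{DLZ}. Some rule is needed: for $n_1=n_2=1$ and $D=\lambda=\mu=1$, the relations \eqref{altmin} allow $L^i=0$ while $S^i$ alternates between $0$ and $1$.

\begin{lemma}\label{lem:size}
For $k\ge1$ we have $\nu_k(X_k)\le m_k$, with strict inequality under {\rm (T2)}. Moreover, either $\rho_k=0$ for all large $k$, or $\rho_k>0$ and $\nu_k(X_k)<m_k$ for all $k\ge2$.
\end{lemma}
\begin{proof}
By \eqref{level}, at most $m_k$ of the $v_j$ exceed $t$, and exactly $m_k$ do so only at a tie with $t<v_{\min}$. Together with the criterion for $X_k=A$, this shows that $\nu_k(X_k)\le m_k$, with equality only at a tie resolved by (T1). Such a tie gives $\rho_k=0$. If $\rho_k=0$ for some $k\ge2$, the next half-step has $\varepsilon_{k+1}=0$ and $A=X_{k-1}$. By the first assertion it returns $A$, so $\rho_{k+1}=0$.
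\end{proof}

\subsection{Optimality conditions}

Convex duality gives
\begin{equation}\label{dual}
f_*/\mu=\max\{\ip YD\mid Y\in\mathcal C_0\cap\mathcal C_1\cap\mathcal B\}.
\end{equation}
Fix a maximizer $Y_*$. With $R:=D-L-S$, we have
\begin{equation}\label{split}
\frac{f(L,S)-f_*}{\mu}=\big[g_0(L)-\ip{Y_*}L\big]+\big[g_1(S)-\ip{Y_*}S\big]+\big[\|R\|_F-\ip{Y_*}R\big],
\end{equation}
and each bracket is nonnegative. Let $\mathcal K_k:=\{X\mid g_k(X)=\ip{Y_*}X\}$, the normal cone of $\mathcal C_k$ at $Y_*$. Then $(L,S)$ is optimal if and only if
\begin{equation}\label{opt}
L\in\mathcal K_0,\qquad S\in\mathcal K_1,\qquad R=\|R\|_FY_* .
\end{equation}
Let $p_k\le m_k$ be the number of $k$-values of $Y_*$ equal to $\tau_k$. Then $\mathcal K_0=\{UMV^T\mid M=M^T\succeq0\}$, where $U$ and $V$ contain the $p_0$ leading singular vector pairs of $Y_*$. The polyhedral cone $\mathcal K_1$ consists of the matrices supported on the $p_1$ entries of $Y_*$ of modulus $\tau_1$ whose nonzero entries have the signs of $Y_*$.

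The loss has no curvature in the direction $Y_*$. The next lemma controls the motion in this direction.

\begin{lemma}\label{lem:trans}
Suppose that $\|Y_*\|_F=1$. There is $\kappa>0$ such that, for all $k$, all $t\in\R$, and all $X,X'$ with $\nu_k(X),\nu_k(X')<m_k$,
\[
|t|\le\kappa\big(\|X-X'-tY_*\|_F+\dist(X,\mathcal K_k)+\dist(X',\mathcal K_k)\big).
\]
\end{lemma}
\begin{proof}
If $p_k<m_k$, then $\|Y_*\|_F=1$ forces $\nu_k(Y_*)>p_k$, so $Y_*\notin{\rm span}\,\mathcal K_k$. The sum in parentheses is at least $|t|\dist(Y_*,{\rm span}\,\mathcal K_k)$, which proves the claim.

If $p_k=m_k$, all nonzero $k$-values of $Y_*$ equal $\tau_k$. By symmetry assume $t\ge0$, and let $P$ be the projection of $X'$ onto $\mathcal K_k$. Then $P+tY_*$ has $m_k$ $k$-values that are at least $t\tau_k$. Since $\nu_k(X)<m_k$, we get
\[
t\tau_k\le\|X-P-tY_*\|_F\le\|X-X'-tY_*\|_F+\dist(X',\mathcal K_k),
\]
where for even $k$ the first inequality is the Eckart--Young theorem.
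\end{proof}

\section{Convergence analysis}\label{sec:conv}

For $k\ge2$, define
\[
\phi_k:=g_{k-1}(X_{k-1})+g_k(X_k)+\rho_k-f_*/\mu\ \ge0 .
\]
Thus $f(L^i,S^i)-f_*\le\mu\phi_{2i}$, with equality for AltMin. Comparing $X_{k+1}$ with $X_{k-1}$ in \eqref{scheme} shows that $\phi_{k+1}\le\phi_k$. In particular, $\{X_k\}$ is bounded.

\subsection{Convergence of the whole sequence}

Let $(L_*,S_*)$ be any optimal solution, with residual $R_*$, and let $d:=\|L^0-L_*\|_F$. Set $B_k:=L_*$ for even $k$ and $B_k:=D-L_*$ for odd $k$. Define
\[
\Delta_k:=X_k-B_k,\qquad a_0:=d,\qquad a_k:=g_k(X_k)-\ip{Y_*}{B_k}\quad(k\ge1),
\]
and, for $k\geq0$,
\[
Q_k:=\|\Delta_k\|_F^2-a_k^2,\qquad w_k:=d+T_k+a_k .
\]
Since $B_{k-1}+B_k=D$ and $\ip{Y_*}D=f_*/\mu$, we have
\begin{equation}\label{sums}
\Delta_{k-1}+\Delta_k=-R_k,\qquad a_{k-1}+a_k+\rho_k=\phi_k .
\end{equation}
For $k=1$, we take the second identity as the definition of $\phi_1$.

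\begin{proposition}\label{prop:key}
We have $Q_k\ge0$ for all $k$, and
\begin{equation}\label{key}
Q_k\le Q_{k-1}-\phi_k(\rho_k+a_k-a_{k-1})+\varepsilon_k^2,\qquad k\ge1 .
\end{equation}
Moreover,
\begin{equation}\label{bound}
(d+T_{k-1})\,\phi_k\le\Gamma_k:=4d^2+2d\varepsilon_1+\sum_{j=1}^k\varepsilon_j^2,\qquad k\ge2 .
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{opt}, $\ip{Y_*}{B_k}$ equals $g_0(L_*)$ for even $k$ and $g_1(S_*)+\|R_*\|_F$ for odd $k$. In both cases it is at least $\ip{Y_k}{B_k}$, because $Y_k\in\mathcal C_k\cap\mathcal B$. Hence \eqref{kkt} gives
\begin{equation}\label{sandwich}
\ip{Y_*}{\Delta_k}\le a_k\le\ip{Y_k}{\Delta_k},\qquad k\ge1 .
\end{equation}
With \eqref{sums}, this implies $|a_k|\le\|\Delta_k\|_F\le d+T_k$. Therefore $Q_k\ge0$ and $w_k\ge0$.

Next, \eqref{sums}, \eqref{kkt} and \eqref{sandwich} yield
\begin{align*}
\|\Delta_{k-1}\|_F^2&=\|\Delta_k\|_F^2+2\rho_k\ip{Y_k}{\Delta_k}+\rho_k^2-\varepsilon_k^2\\
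&\ge Q_k+(a_k+\rho_k)^2-\varepsilon_k^2=Q_k+(\phi_k-a_{k-1})^2-\varepsilon_k^2 .
\end{align*}
Subtracting $a_{k-1}^2$ and using $\phi_k-2a_{k-1}=\rho_k+a_k-a_{k-1}$, we obtain \eqref{key}.

To prove \eqref{bound}, compare $X_1$ with $S_*$ and $X_2$ with $L_*$ in \eqref{scheme}. The triangle inequality gives
\[
a_1+\rho_1\le d+\varepsilon_1,\qquad a_2+\rho_2\le d+\rho_1 ,
\]
that is, $\phi_2\le\phi_1\le2d+\varepsilon_1$. Since $w_k-w_{k-1}=\rho_k+a_k-a_{k-1}$, inequality \eqref{key} reads
\[
Q_k+w_k\phi_k\le Q_{k-1}+w_{k-1}\phi_k+\varepsilon_k^2 .
\]
Here $Q_0=0$, $w_0=2d$, $w_{k-1}\ge0$, and $\{\phi_k\}_{k\ge1}$ is nonincreasing. By induction, $Q_k+w_k\phi_k\le\Gamma_k$ for $k\ge1$. It follows that $(w_{k-1}+w_k)\phi_k\le2\Gamma_k$ for $k\ge2$. Finally, $w_{k-1}+w_k=2(d+T_{k-1})+\phi_k$ by \eqref{sums}.
\end{proof}

\begin{proposition}\label{prop:conv}
Suppose that $\sum_k\varepsilon_k^2<\infty$. Then the sequence $\{(L^i,S^i)\}$ generated by \eqref{scheme} converges. If $T_k\to\infty$, its limit is optimal and $T_k\phi_k\to0$.
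\end{proposition}
\begin{proof}
We have $\|X_{k+1}-X_{k-1}\|_F=\|R_k-R_{k+1}\|_F\le\rho_k+\rho_{k+1}$. If $\{T_k\}$ is bounded, the sequence therefore has finite length and converges.

Suppose now that $T_k\to\infty$. By \eqref{bound}, $\phi_k\downarrow0$, so every cluster point is optimal. Choose $(L_*,S_*)$ to be a cluster point, and write \eqref{key} as
\[
Q_k+\rho_k\phi_k\le Q_{k-1}+\beta_k,\qquad \beta_k:=\phi_k(a_{k-1}-a_k)+\varepsilon_k^2 .
\]
Since $\{a_k\}$ is bounded, $\sum_k\beta_k$ converges by Dirichlet's test. The sequence $Q_k+\sum_{j\le k}(\rho_j\phi_j-\beta_j)$ is thus nonincreasing and bounded below. Hence $\sum_j\rho_j\phi_j<\infty$ and $\{Q_k\}$ converges. The inequality $(T_k-T_l)\phi_k\le\sum_{j>l}\rho_j\phi_j$ for $k>l$ shows that $T_k\phi_k\to0$. Also $0\le Q_{2i}\le\|L^i-L_*\|_F^2$, and the right side tends to zero along a subsequence. Therefore $Q_k\to0$.

Let $(L',S')$ be any cluster point. Passing to the limit in $Q_{2i}$ and using $L'\in\mathcal K_0$, we find
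\[
\|L'-L_*\|_F=|\ip{Y_*}{L'-L_*}| .
\]
If $\|Y_*\|_F<1$, this gives $L'=L_*$. Both residuals then vanish by \eqref{opt}, so $S'=S_*$. If $\|Y_*\|_F=1$, it gives $L'-L_*=tY_*$ for some $t$. By Lemma~\ref{lem:size} and the lower semicontinuity of $\nu_k$, both blocks of every cluster point satisfy $\nu_k<m_k$. Lemma~\ref{lem:trans} now shows that $t=0$. Then $S'-S_*$ is the difference of two optimal residuals, hence a multiple of $Y_*$. A second application of Lemma~\ref{lem:trans} gives $S'=S_*$. The bounded sequence has a single cluster point, so it converges.
\end{proof}

\begin{theorem}\label{thm:main}
For all $D$, $L^0$ and $\lambda,\mu>0$, the sequence $\{(L^i,S^i)\}$ generated by AltMin converges to a coordinatewise minimum point $(\overline L,\overline S)$ of $f$. For every optimal solution $(L_*,S_*)$, with $d=\|L^0-L_*\|_F$ and $T_k=\sum_{j\le k}\|R_j\|_F$,
\begin{equation}\label{rate}
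(d+T_{2i-1})\big(f(L^i,S^i)-f_*\big)\le4\mu d^2,\qquad i\ge1 .
\end{equation}
Moreover, the following hold.
\begin{itemize}
\item[{\rm(i)}] If $T_k\to\infty$, then $(\overline L,\overline S)$ is optimal and $f(L^i,S^i)-f_*=o(1/T_{2i})$. This is the case if $\overline L+\overline S\ne D$, and the rate is then $o(1/i)$.
\item[{\rm(ii)}] If $\{T_k\}$ is bounded, then the sequence has finite length and $\overline L+\overline S=D$.
\end{itemize}
\end{theorem}
\begin{proof}
Apply Propositions~\ref{prop:key} and \ref{prop:conv} with $\varepsilon_k\equiv0$, and note that $R_k\to D-\overline L-\overline S$. Coordinatewise minimality follows by passing to the limit in \eqref{altmin}.
\end{proof}

\begin{remark}
The bound \eqref{rate} is sharp up to a constant, for every $i$ and for arbitrarily large $T_{2i-1}/d$. Fix $i\ge1$ and $h\in(0,1]$, and take
\[
\mu^2=5/4,\qquad \mu^2/\lambda^2=1+(2+h)^{-2},\qquad D=\Diag(2+2ih,1),\qquad L^0=0 .
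\]
For $j\le2i$, the levels in \eqref{level} are $2+h$ and $2$, so $S^j=\Diag((2i-j)h,0)$ and $L^j=\Diag(jh,0)$. By \eqref{opt} with $Y_*=\Diag(2,1)/\sqrt5$, the pair $(L^{2i},0)$ is the only solution. Thus $d=2ih$, $T_{2i-1}\ge\sqrt5\,i$, and $f(L^i,S^i)-f_*=(\lambda-1)ih$. Since $\lambda$ is concave in $h$, we have $\lambda-1\ge0.06h$. Hence $T_{2i-1}(f(L^i,S^i)-f_*)\ge0.03\,\mu d^2$.
\end{remark}

\subsection{Linear convergence and rank identification}

Let $\eta_k:=\|Y_k-Y_{k-1}\|_F$, and let $\delta_k$ be the distance from the solution set to the pair $(L,S)$ formed by $X_{k-1}$ and $X_k$.

\begin{lemma}\label{lem:descent}
Suppose that $\rho_{k-1},\rho_k>0$. Then
\[
\phi_{k-1}-\phi_k\ge\tfrac12\rho_{k-1}\eta_k^2\quad(k\ge3),\qquad\quad \phi_k\le\eta_k\delta_k+\varepsilon_k^2/\rho_k\quad(k\ge2).
\]
\end{lemma}
\begin{proof}
Put $y_k:=\varepsilon_k/\rho_k$. Then $(Y_k,y_k)$ is a unit vector and $\rho_k=\ip{Y_k}{R_k}+y_k\varepsilon_k$. Since $g_k(X_{k-2})-g_k(X_k)\ge\ip{Y_k}{R_k-R_{k-1}}$ and $\varepsilon_k\le\rho_{k-1}y_{k-1}$, we have
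\[
\phi_{k-1}-\phi_k\ge\rho_{k-1}\big(1-\ip{Y_k}{Y_{k-1}}-y_ky_{k-1}\big)\ge\tfrac12\rho_{k-1}\eta_k^2 .
\]
Let $X_*$ be the block of a nearest optimal solution that corresponds to $X_{k-1}$. By \eqref{kkt},
\begin{align*}
\phi_k+f_*/\mu&=\ip{Y_{k-1}}{X_{k-1}}+\ip{Y_k}{D-X_{k-1}}+\varepsilon_k^2/\rho_k,\\
f_*/\mu&\ge\ip{Y_{k-1}}{X_*}+\ip{Y_k}{D-X_*}.
\end{align*}
Subtracting gives the second inequality.
\end{proof}

If the limit in Proposition~\ref{prop:conv} is non-overfitting, then it is optimal. By \eqref{opt}, its normalized residual is the only dual solution $Y_*$, and $Y_k\to Y_*$. We use the strict complementarity condition
\begin{equation}\label{sc}
\text{some optimal solution $(L,S)$ has }L\in\ri\mathcal K_0,\text{ that is, }\rank(L)=p_0 .
\end{equation}
The next proposition is proved in Appendix~\ref{app:growth}. Its first estimate follows the approach to nuclear norm error bounds in \cite{ZS}, and its second relies on Lemma~\ref{lem:trans}.

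\begin{proposition}\label{prop:growth}
Suppose that $\sum_k\varepsilon_k^2<\infty$, that the limit is non-overfitting, and that \eqref{sc} holds. Then, for all large $k$,
\[
\phi_k\le C(\eta_k^2+\varepsilon_k^2),\qquad \|X_k-X_{k-2}\|_F^2\le C\phi_{k-1}.
\]
\end{proposition}

\begin{theorem}\label{thm:linear}
For any $\lambda,\mu>0$, condition \eqref{sc} holds for almost every $D$. Suppose that the limit $(\overline L,\overline S)$ of AltMin is non-overfitting.
\begin{itemize}
\item[{\rm(i)}] If \eqref{sc} holds, then $f(L^i,S^i)\to f_*$ Q-linearly and $(L^i,S^i)\to(\overline L,\overline S)$ R-linearly.
\item[{\rm(ii)}] If $\rank(\overline L)=p_0$, then $\rank(L^i)=\rank(\overline L)$ for all large $i$. This applies, in particular, when \eqref{sc} holds and the solution is unique.
\end{itemize}
\end{theorem}
\begin{proof}
By \cite[Corollary~3.5]{DL}, almost every linear perturbation of a proper convex function has at most one minimizer, and zero lies in the relative interior of its subdifferential there. Applied to \eqref{dual}, this shows that for almost every $D$ the solution $Y_*$ is unique and $D\in\ri\mathcal N$, where $\mathcal N$ is the normal cone of the feasible set at $Y_*$. The origin is interior to $\mathcal C_0$, $\mathcal C_1$ and $\mathcal B$, so $\mathcal N=\mathcal K_0+\mathcal K_1+\mathcal N_{\mathcal B}(Y_*)$. The relative interior of a sum of convex sets is the sum of their relative interiors. Hence $D=L+S+R$ with $L\in\ri\mathcal K_0$, $S\in\mathcal K_1$ and $R\in\mathcal N_{\mathcal B}(Y_*)$. This pair is optimal by \eqref{split}, which proves \eqref{sc}.

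For (i), note that $\rho_k$ has a positive limit. Proposition~\ref{prop:growth} and Lemma~\ref{lem:descent} give $\phi_k\le C(\phi_{k-1}-\phi_k)$ for large $k$, so $\phi_k\to0$ Q-linearly. By the second estimate of Proposition~\ref{prop:growth}, the increments of the iterates decay geometrically.

For (ii), $\rank(L^i)$ is at most the number of singular values of $Y_{2i}$ equal to $\tau_0$. This number is at most $p_0$ for large $i$, because $Y_{2i}\to Y_*$. The reverse inequality follows from $L^i\to\overline L$.
\end{proof}

\section{The non-overfitting assumption}\label{sec:overfit}

\subsection{A sharp threshold for the parameters}

Let
\[
(\bar r,\bar s):=\begin{cases}\big(\min\{n_2,\lfloor\mu^2\rfloor\},\ \lfloor\mu^2/\lambda^2\rfloor\big)&\text{under (T1)},\\[2pt]
\big(\min\{n_2,\lceil\mu^2\rceil-1\},\ \lceil\mu^2/\lambda^2\rceil-1\big)&\text{under (T2)}.\end{cases}
\]
By Lemma~\ref{lem:size}, $\rank(L^i)\le\bar r$ and $\|S^i\|_0\le\bar s$ for $i\ge1$. We assume that $\bar r,\bar s\ge1$, since otherwise one block is always zero. Define
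\[
\mathcal M:=\{L+S\mid\rank(L)\le\bar r,\ \|S\|_0\le\bar s\},\qquad \rho(D):=\dist(D,\mathcal M).
\]
Overfitting is thus a question of matrix rigidity, a notion already linked to low-rank plus sparse decomposition in \cite{CSPW}. The dimension count and the block construction in the next proof go back to Valiant \cite{Valiant}.

\begin{theorem}\label{thm:threshold}
Consider the condition
\begin{equation}\label{threshold}
\bar s<(n_1-\bar r)(n_2-\bar r).
\end{equation}
\begin{itemize}
\item[{\rm(i)}] If \eqref{threshold} holds, then $\rho(D)>0$ on an open set of full measure. For every such $D$ and every $L^0$, AltMin converges to a non-overfitting optimal solution, and, with $d$ as in Theorem~\ref{thm:main},
\begin{equation}\label{apriori}
f(L^i,S^i)-f_*\le\frac{2\mu d^2}{(i-1)\rho(D)},\qquad i\ge2 .
\end{equation}
For almost every $D$, the convergence is linear from every $L^0$.
\item[{\rm(ii)}] If \eqref{threshold} fails, then for every $D$ in a nonempty open set there is an $L^0$ from which AltMin converges to a nonoptimal point.
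\end{itemize}
\end{theorem}
\begin{proof}
(i) The set $\mathcal M$ is semialgebraic, of dimension at most $\bar r(n_1+n_2-\bar r)+\bar s<n_1n_2$. Its closure has the same dimension and is therefore a null set. For $k\ge2$ we have $X_{k-1}+X_k\in\mathcal M$, so $\rho_k\ge\rho(D)$. The claims now follow from Theorems~\ref{thm:main} and \ref{thm:linear}.

(ii) Suppose that $D=L+S$ with $\rank(L)\le\bar r$ and $\|S\|_0\le\bar s$. By Proposition~\ref{prop:formula}, the run from $L^0=L$ stays at $(L,S)$. This pair is not optimal if $\|L\|_*>\mu\|D\|_F=f(0,0)$. When $\bar r=n_2$, we obtain such a pair for any $D$ by letting $S$ have one large entry. When $\bar r<n_2$, suppose that the leading $\bar r\times\bar r$ block $D_{11}$ of $D$ is invertible, and put
\[
L:=\begin{pmatrix}D_{11}&D_{12}\\ D_{21}&D_{21}D_{11}^{-1}D_{12}\end{pmatrix}.
\]
Then $\rank(L)=\bar r$ and $\|D-L\|_0\le(n_1-\bar r)(n_2-\bar r)\le\bar s$. The condition $\|L\|_*>\mu\|D\|_F$ is open. It holds if $D_{21}D_{12}\ne0$ and $D_{11}$ is a small enough positive multiple of the identity.
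\end{proof}

Under the model \eqref{model}, the quantity $\rho(D)$ in \eqref{apriori} is at least a constant multiple of the size of the noise, whatever $L_0$ and $S_0$ are. The proof is in Appendix~\ref{app:gauss}.

\begin{proposition}\label{prop:gauss}
For every $\theta\in(0,1)$ there is $c_\theta>0$ with the following property. Suppose that $\bar s\le(n_1-\bar r)(n_2-\bar r)-\theta n_1n_2$, that $L_0$ and $S_0$ are fixed, and that $Z_0$ has independent $\mathcal N(0,\sigma^2)$ entries. Then $\rho(D)\ge c_\theta\,\sigma\sqrt{n_1n_2}$ with probability at least $1-2e^{-n_1n_2}$.
\end{proposition}

\begin{remark}
For $n_1=n_2=n$, $\lambda=1/\sqrt n$ and $\mu=c\sqrt n$, condition \eqref{threshold} holds if $c<(\sqrt5-1)/2\approx0.618$, and fails for large $n$ if $c$ exceeds this value. The values of $\mu$ in \cite[Table~2]{DLZ} have $c<0.56$, whereas \eqref{universal} has $c\approx0.707$. For tall matrices the universal parameters do satisfy \eqref{threshold} under {\rm(T2)}. Indeed, $\bar r\le(n_2-1)/2$ and $\bar s<n_1n_2/2$, so $n_1\ge n_2^2/2$ suffices. This covers the dimensions of all the video data in \cite{DLZ}.
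\end{remark}

\subsection{Failure with the universal parameters}

Theorem~\ref{thm:threshold}(ii) uses a special initial point. The next result, proved in Appendix~\ref{app:fail}, shows that failure also occurs from $L^0=0$ and survives noise. Hence the presence of $Z_0$ does not by itself justify the non-overfitting assumption, and the condition in Theorem~\ref{thm:main}(i) cannot be dropped. Let $J_q$ be the $q\times q$ matrix of ones.

\begin{theorem}\label{thm:fail}
Let $n_1=n_2=n=3q$ with $q\ge3$, and let $\lambda,\mu$ be given by \eqref{universal}. With $x:=\sqrt{(q-2)/(2q-2)}$, put
\[
L_0:=\Diag(10J_{2q},\,xJ_q),\qquad S_0:=\Diag(0,\,(10-x)I_q),
\]
so that $\rank(L_0)=2$ and $\|S_0\|_0=n/3$. There is $\zeta>0$ such that, whenever $\|Z_0\|_F+\|L^0\|_F\le\zeta$, AltMin applied to $D=L_0+S_0+Z_0$ converges to a point with
\[
\overline L+\overline S=D,\qquad f(\overline L,\overline S)>\tfrac25\sqrt n\,f_* .
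\]
\end{theorem}

\section{Safeguarding the AltMin method via smoothing}\label{sec:safe}

AltMin can fail only when its residuals are summable. Smoothing the loss is a standard protection against vanishing residuals; see \cite{NFGLS}. A fixed smoothing parameter changes the problem, so we decrease $\varepsilon_k$ whenever the multipliers of the two blocks nearly agree. By Proposition~\ref{prop:formula}, each half-step is still one thresholding. The constant $\bar\varepsilon>0$ below is arbitrary, and $\bar\varepsilon=\|D\|_F$ makes the method independent of the scale of the data.

\begin{algorithm}[H]
\caption{{\bf Safe\_AltMin}: safeguarded alternating minimization for \eqref{srpcp}}
\begin{algorithmic}
\State\textbf{Initialization } Choose $X_0=L^0$ and $\bar\varepsilon>0$, and set $j=1$.
\For{$k=1,2,\dots$}
\State\textbf{Step 1. } Set $\varepsilon_k=\bar\varepsilon\,2^{-j}j^{-2}$. Compute $X_k$ from \eqref{scheme} and set $Y_k=R_k/\rho_k$.
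\State\textbf{Step 2. } If $k\ge2$ and $\|Y_k-Y_{k-1}\|_F\le2^{-j}$, set $j\leftarrow j+1$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:safe}
For all $D$, $L^0$ and $\lambda,\mu,\bar\varepsilon>0$, the sequence $\{(L^i,S^i)\}$ generated by Safe\_AltMin converges to an optimal solution of \eqref{srpcp}, and
\[
f(L^i,S^i)-f_*=O(\log i/\sqrt i).
\]
If the limit is non-overfitting, the rate is $o(1/i)$. If in addition \eqref{sc} holds, the objective values and the iterates converge R-linearly.
\end{theorem}
\begin{proof}
Call the half-steps performed with a given $j$ the $j$-th stage, and let $N_j$ be their number. If a half-step $k\ge3$ belongs to stage $j$ and does not end it, Lemma~\ref{lem:descent} gives
\begin{equation}\label{stage}
\phi_{k-1}-\phi_k\ge\tfrac12\rho_{k-1}4^{-j}\ge\tfrac12\bar\varepsilon\,8^{-j}j^{-2}.
\end{equation}
Hence every stage is finite. Since $\{\delta_k\}$ is bounded and $\rho_k\ge\varepsilon_k$, the same lemma gives $\phi_k\le C2^{-j}$ at the end of stage $j$. Using this bound for stage $j-1$ together with \eqref{stage}, we obtain $N_j\le Cj^24^j$. Therefore
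\[
\sum_k\varepsilon_k^2=\bar\varepsilon^2\sum_jN_j4^{-j}j^{-4}<\infty .
\]
The iterates converge by Proposition~\ref{prop:conv}, and the limit is optimal because $\phi_k\to0$.

If $k$ belongs to stage $j\ge2$, then $\phi_k\le C2^{-j}$ and $k\le Cj^24^j$. For $j\ge\log_2k$ this gives $\phi_k\le C/k$. Otherwise it gives $\phi_k\le Cj/\sqrt k\le C\log k/\sqrt k$.

If the limit is non-overfitting, then $\inf_k\rho_k>0$, and Proposition~\ref{prop:conv} gives $\phi_k=o(1/k)$. Under \eqref{sc}, Proposition~\ref{prop:growth} improves the bound at the end of stage $j$ to $\phi_k\le C4^{-j}$. The first inequality in \eqref{stage} then shows that $\{N_j\}$ is bounded, so $\phi_k\to0$ R-linearly. The second estimate of Proposition~\ref{prop:growth} transfers this rate to the iterates.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have shown that AltMin for SRPCP always converges, and that its accuracy is governed by the sum of its residual norms. Below the threshold \eqref{threshold}, it solves almost every instance at a linear rate. Beyond the threshold it can fail, even for the universal parameters, a zero initial point and noisy data. Safe\_AltMin solves every instance and keeps the linear rate under the same conditions as AltMin. We do not claim that its worst-case rate is optimal, and we have not tested it numerically.

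\appendix

\section{Proof of Proposition \ref{prop:growth}}\label{app:growth}
\begin{proof}
Here $\|Y_*\|_F=1$. We first show that, on bounded sets, each bracket in \eqref{split} controls a squared distance. Write $\mu Y_*=UV^T+W$, where $U^TW=0$, $WV=0$ and $\|W\|=1-\gamma$ with $\gamma\in(0,1]$. Decompose unit vectors as $u=U\alpha+u'$ and $v=V\beta+v'$, with $U^Tu'=0$ and $V^Tv'=0$. Then
\[
1-\mu u^TY_*v\ge\frac\gamma2\big(\|\alpha-\beta\|_2^2+\|u'\|_2^2+\|v'\|_2^2\big)\ge\frac\gamma2\|uv^T-U\alpha\alpha^TV^T\|_F^2 .
\]
The last step uses the orthogonal decomposition $uv^T-U\alpha\alpha^TV^T=u'v^T+U\alpha(V(\beta-\alpha)+v')^T$. Note that $U\alpha\alpha^TV^T\in\mathcal K_0$. Apply this estimate to each singular vector pair of $L$. Since $\dist(\cdot,\mathcal K_0)$ is sublinear, the Cauchy--Schwarz inequality gives
\[
\dist(L,\mathcal K_0)^2\le\frac{2\mu}\gamma\|L\|_*\big[g_0(L)-\ip{Y_*}L\big].
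\]
Entry by entry, we have $\dist(S,\mathcal K_1)\le C[g_1(S)-\ip{Y_*}S]$. Also $\|R-\|R\|_FY_*\|_F^2=2\|R\|_F[\|R\|_F-\ip{Y_*}R]$. The iterates are bounded, so \eqref{split} implies
\begin{equation}\label{three}
\dist(X_{k-1},\mathcal K_{k-1})^2+\dist(X_k,\mathcal K_k)^2+\big\|R_k-\|R_k\|_FY_*\big\|_F^2\le C\phi_k .
\end{equation}

We use the following fact \cite[Corollary~3]{BBL}. Suppose that finitely many closed convex sets have a common point that lies in the relative interior of each nonpolyhedral one. Then, on any bounded set, the distance to their intersection is at most a constant times the largest distance to one of them. By \eqref{sc}, this applies to the three sets of triples $(L,S,R)$ given by
\[
\{L\in\mathcal K_0\},\qquad\{S\in\mathcal K_1,\ R\in\R_+Y_*\},\qquad\{L+S+R=D\}.
\]
By \eqref{opt}, their intersection describes the solution set. Hence \eqref{three} gives $\delta_k^2\le C\phi_k$. Since $\rho_k$ has a positive limit, Lemma~\ref{lem:descent} yields $\phi_k\le C\eta_k\sqrt{\phi_k}+C\varepsilon_k^2$, and the first estimate follows.

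For the second, put $t:=\|R_{k-1}\|_F-\|R_k\|_F$. Since $X_k-X_{k-2}=R_{k-1}-R_k$, inequality \eqref{three} for $k-1$ and $k$ shows that
\[
\|X_k-X_{k-2}-tY_*\|_F+\dist(X_k,\mathcal K_k)+\dist(X_{k-2},\mathcal K_k)\le C\sqrt{\phi_{k-1}} .
\]
Lemmas~\ref{lem:size} and \ref{lem:trans} give $|t|\le C\sqrt{\phi_{k-1}}$, which completes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:gauss}}\label{app:gauss}
\begin{proof}
We count sign patterns, as is done for the rigidity of random matrices in \cite{PR}. By \cite[Theorem~6.2.1]{Mat}, if $P\ge q\ge2$, then $P$ real polynomials of degree at most two in $q$ variables have at most $(100P/q)^q$ sign patterns in $\{-,0,+\}^P$.

Since $\mathcal M$ is a cone, we may take $\sigma=1$. Put $N:=n_1n_2$, $q:=\bar r(n_1+n_2-\bar r)\in[2,N]$, $M:=L_0+S_0$ and $K:=6/\sqrt\theta$. Let $c_\theta:=h\sqrt\theta/2$, with $h\in(0,1]$ to be chosen. By Gaussian concentration, $\|Z_0\|_F\le3\sqrt N$ with probability at least $1-e^{-N}$. Suppose that this holds, and that $\|D-L-S\|_F<c_\theta\sqrt N$ for some $L,S$ with $\rank(L)\le\bar r$ and $\|S\|_0\le\bar s$. At most $\theta N/4$ entries of $Z_0$ exceed $K$ in modulus, and at most $\theta N/4$ entries of $D-L-S$ exceed $h$ in modulus. Removing these positions and the support of $S$ leaves a set $I$ with $|I|\ge q+\theta N/2$ on which
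\begin{equation}\label{cell}
|(L-M)_{ab}|\le2K,\qquad |(Z_0)_{ab}-(L-M)_{ab}|\le h .
\end{equation}

Some $\bar r$ columns of $L$ span its column space. Fix their indices and fix $I$. The entries of $L$ are then polynomials of degree at most two in $q$ variables. Partition $\R^I$ into half-open cubes with vertices in $h\mathbb Z^I$. By \eqref{cell}, the cube containing $(L-M)_I$ is determined by the signs of the polynomials $(L-M)_{ab}-lh$, taken over all $(a,b)$ and all integers $|l|\le2K/h+1$. Their number lies between $N$ and $7NK/h$. Since $(N/q)^q\le e^N$, at most $(700eK)^Nh^{-q}$ cubes can occur, and this family does not depend on $Z_0$.

The probability that $(Z_0)_I$ lies within entrywise distance $h$ of a given cube is at most $(3h)^{|I|}\le3^Nh^{q+\theta N/2}$. There are at most $4^N$ choices of $I$ and of the column indices. The probability that \eqref{cell} holds for some $L$ and $I$ is therefore at most $(8400eKh^{\theta/2})^N$. This is at most $e^{-N}$ when $h$ is small enough in terms of $\theta$ alone.
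\end{proof}

\section{Proof of Theorem \ref{thm:fail}}\label{app:fail}
\begin{proof}
Here $m_0=3q/2$ and $m_1=9q^2/2$. Put
\[
E:=\Diag(J_{2q},I_q),\qquad \widehat L:=\Diag\big(J_{2q},\,(1-x)I_q+xJ_q\big),\qquad \widehat S:=9E,
\]
and let $\Omega$ be the support of $E$. Then $\widehat D:=\widehat L+\widehat S=L_0+S_0$. Since $0<x<1$, the second block of $\widehat L$ is positive definite. As $q\ge3$,
\[
r:=\rank(\widehat L)=q+1<m_0,\qquad|\Omega|=4q^2+q<m_1,\qquad\|\widehat L\|_F^2=m_1 .
\]
Write $\widehat X_k:=\widehat L$ for even $k$ and $\widehat X_k:=\widehat S$ for odd $k$. We show that the iterates enter a small neighborhood of $(\widehat L,\widehat S)$ and never leave it.

\emph{Step 1: the first two half-steps.} Let $D=\widehat D$ and $L^0=0$. Clipping the entries of $\widehat D$ at $1$ gives $\widehat L$, so $t=1$ solves \eqref{level}. There is no tie, because $\|\widehat D\|_0=5q^2\ne m_1$. Thus $X_1=\widehat S$, and then $X_2=\widehat L$ because $r<m_0$. Both solutions are unique, and the objectives are jointly continuous and uniformly coercive. Hence $(X_1,X_2,\rho_2)\to(\widehat S,\widehat L,0)$ as $(D,L^0)\to(\widehat D,0)$.

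\emph{Step 2: a lower bound.} The \emph{tail} of a matrix consists of its singular values after the $r$ largest when $k$ is even, and of the absolute values of its entries outside $\Omega$ when $k$ is odd. Let $h_k$ be the sum of the tail. In particular, $h_0$ is the nuclear norm distance to the matrices of rank at most $r$. Put
\[
c:=\min\{1-r/m_0,\ 1-|\Omega|/m_1\}^{1/2}>0 .
\]
Let $k\ge3$ and $A:=D-X_{k-1}=X_{k-2}+\rho_{k-1}Y_{k-1}$. The matrix $X_k$ is the thresholding of $A$ at level $t=\tau_k\rho_k$, and $\rho_k^2=\sum_j\min\{v_j,t\}^2$. Each term outside the tail is at most $\rho_k^2/m_k$. Therefore
\begin{equation}\label{lower}
h_k(A)-h_k(X_k)=\sum_{\rm tail}\min\{v_j,t\}\ge\Big(\sum_{\rm tail}\min\{v_j,t\}^2\Big)^{1/2}\ge c\rho_k .
\end{equation}

\emph{Step 3: an upper bound.} We claim that, for all small $\delta>0$,
\begin{equation}\label{upper}
h_k(A)\le h_k(X_{k-2})+\tfrac c2\rho_{k-1}
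\end{equation}
whenever $D$, $X_{k-2}$ and $X_{k-1}$ are within $\delta$ of $\widehat D$, $\widehat X_{k-2}$ and $\widehat X_{k-1}$. In this situation $\rho_{k-1}\le3\delta$. By upper semicontinuity of the subdifferential, $Y_{k-1}=\widehat Y+o(1)$ for some $\widehat Y$ in the compact set $\partial g_{k-1}(\widehat X_{k-1})$. Here and below, $o(1)$ is uniform as $\delta\to0$. Let
\[
\mathcal W:=\{W\mid W^T\widehat L=0,\ W\widehat L^T=0\}
\]
be the normal space at $\widehat L$ of the manifold of matrices of rank $r$. It consists of the matrices supported on the leading $2q\times2q$ block that have zero row and column sums.

If $k$ is odd, then $\mu\widehat Y\in\Diag(J_{2q}/(2q),I_q)+\mathcal W$, so $\widehat Y$ is supported in $\Omega$. Thus $h_1(Y_{k-1})=o(1)$, and \eqref{upper} follows because $h_1$ is a seminorm.

If $k$ is even, the leading block of $\widehat Y$ is $\tau_1J_{2q}$, so $\widehat Y\in\mathcal W^\perp$. Near $\widehat L$, the matrices of rank $r$ have the form $\widehat L+\xi+\Phi(\xi)$, where $\xi\in\mathcal W^\perp$ and $\Phi$ is smooth with $\Phi(0)=0$ and $\Phi'(0)=0$. Let $M$ be the rank-$r$ truncation of $X_{k-2}$. It is within $2\delta$ of $\widehat L$, so it has this form. Since
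\[
\|\Phi(\xi+\rho_{k-1}\widehat Y)-\Phi(\xi)\|_F=o(1)\rho_{k-1},
\]
we have $h_0(M+\rho_{k-1}Y_{k-1})=o(1)\rho_{k-1}$. Hence
\[
h_0(A)\le\|X_{k-2}-M\|_*+o(1)\rho_{k-1}=h_0(X_{k-2})+o(1)\rho_{k-1},
\]
which proves \eqref{upper}.

\emph{Step 4: the iterates stay close.} Let $V_k:=h_k(X_k)+h_{k-1}(X_{k-1})+c\rho_k$, and fix a small $\delta$. By Step~1, we can choose $\zeta\le\delta$ so that $X_1$ and $X_2$ are within $\delta/2$ of $\widehat S$ and $\widehat L$, and $V_2\le c\delta/4$. Suppose that $\|X_j-\widehat X_j\|_F\le\delta$ for $1\le j<k$. Then \eqref{lower} and \eqref{upper} give $V_j\le V_{j-1}-\frac c2\rho_{j-1}$ for $3\le j\le k$. Since $V_k\ge c\rho_k$, it follows that
\[
\sum_{j=2}^k\rho_j\le2V_2/c\le\delta/2 .
\]
As $\|X_j-X_{j-2}\|_F\le\rho_{j-1}+\rho_j$, we get $\|X_k-\widehat X_k\|_F\le\delta$. By induction, both bounds hold for all $k$. The limit is therefore overfitting, and its blocks are within $\delta$ of $\widehat L$ and $\widehat S$.

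Finally, $\widehat D$ is positive semidefinite with trace $10n$. For $D=\widehat D$ we thus have
\[
f(\widehat L,\widehat S)>9\lambda\cdot4q^2=4n^{3/2}=\tfrac25\sqrt n\,\|\widehat D\|_* .
\]
If $\delta$ is small enough, continuity gives $f(\overline L,\overline S)>\frac25\sqrt n\,\|D\|_*=\frac25\sqrt n\,f(D,0)\ge\frac25\sqrt n\,f_*$.
\end{proof}

\end{document}
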